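# A Short Proof of Distribution-Free Fourier Sparsity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $f:\mathbb{F}_2^n\to\mathbb{R}$ is $s$-Fourier-sparse if it is a linear combination of at most $s$ characters. Ghosh and Roy (NeurIPS 2026) gave a nonadaptive tester for this property under an arbitrary unknown input distribution, using $\widetilde O(s^4/(\delta^4\varepsilon^8))$ queries and $\widetilde O(1/\delta)$ samples. Their proof locates and estimates the heavy Fourier coefficients of an arbitrary function.

We give a one-page, self-contained proof of their theorem in which nothing is estimated. The tester hashes the spectrum into $O(s^2)$ buckets and runs the Blum–Luby–Rubinfeld linearity test on the sign of each bucket. The proof also gives a better bound: $O(s^2/\delta)$ nonadaptive queries and $O(1/\delta)$ samples, with no dependence on $\varepsilon$ and no assumption on the norm of $f$.

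## 1 Introduction

Many functions studied in learning theory, including shallow decision trees and cut functions of graphs, have few nonzero Fourier coefficients. Such functions can be learned from queries [Kushilevitz and Mansour, 1993], but the cost of learning grows with the dimension $n$. Property testing [Blum et al., 1993, Goldreich et al., 1998] asks for less. A tester only has to tell sparse functions from those far from sparse, and its cost can be independent of $n$.

Under the uniform distribution, Gopalan et al. [2011] gave such a tester for Boolean functions in Hamming distance, a problem revisited by Ghosh et al. [2026]. Yaroslavtsev and Zhou [2020] and Ghosh and Roy [2025] treated real-valued functions in Euclidean distance.

In the *distribution-free* model, distance is measured under an unknown distribution $D$, which may be concentrated on points that uniform queries never reach. Halevy and Kushilevitz [2007] showed how to overcome this by combining a uniform-distribution tester with a self-corrector. Ghosh and Roy [2026] carried out this plan for Fourier sparsity, and theirs is the only earlier proof of the theorem that we know. They use three subroutines: a sieve for heavy cosets, a corrector for the dominant character of each coset, and an estimator for its coefficient. Related sieves appear in Wimmer and Yoshida [2013] and Datta et al. [2026]. The analysis has to control the leftover Fourier mass in each coset, the sampling error of each subroutine, and the error in choosing the $s$ largest coefficients. We show that none of these estimates is needed.

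### 1.1 The $(\varepsilon,\delta)$-Distribution-Free $s$-Fourier Sparsity Testing Problem

The problem posed by Ghosh and Roy [2026] is as follows.

**Input:** An oracle for $f:\mathbb{F}_2^n\to\mathbb{R}$, where $\mathbb{E}[f^2]=1$ under the uniform distribution, and independent samples from an unknown distribution $D$ on $\mathbb{F}_2^n$.

**Goal:** With probability at least $2/3$, accept in the first case below and reject in the second.

- **(YES)** $f$ is $s$-Fourier-sparse.
- **(NO)** $\Pr_{x\sim D}[\,|f(x)-g(x)|>\varepsilon\,]>\delta$ for every $s$-Fourier-sparse $g$.

**Complexity measure:** We count queries and samples. A tester is *nonadaptive* if its query points depend only on its samples and its coins.

### 1.2 Our Contribution

**Theorem 1 (Main Theorem).** *For every integer $s\ge1$ and every $\delta\in(0,1)$, there is a nonadaptive randomized algorithm that makes $O(s^2/\delta)$ queries, draws $\lceil 4/\delta\rceil$ samples, and satisfies the following for every $f:\mathbb{F}_2^n\to\mathbb{R}$ and every $D$.*

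1. *If $f$ is $s$-Fourier-sparse, it accepts with probability at least $2/3$.*
2. *If $\Pr_{x\sim D}[f(x)\ne g(x)]>\delta$ for every $s$-Fourier-sparse $g$, it rejects with probability at least $2/3$.*

Every NO instance satisfies the hypothesis of item 2, whatever the value of $\varepsilon$. Theorem 1 therefore implies the main theorem of Ghosh and Roy [2026]: for all $\varepsilon,\delta\in(0,1)$, the problem of Section 1.1 has a nonadaptive tester with $\widetilde O(s^4/(\delta^4\varepsilon^8))$ queries and $\widetilde O(1/\delta)$ samples.

The ingredients are classical, and we prove the ones that Theorem 1 needs.

- Hashing the spectrum into cosets comes from Feldman et al. [2006]. Gopalan et al. [2011] used it to evaluate characters without identifying them.
- Computing the buckets exactly, and comparing their values at two shifts, is standard in sparse Walsh–Hadamard transforms [Scheibler et al., 2015].
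- The linearity test and its self-corrector are due to Blum et al. [1993], and the Fourier analysis of the test is due to Bellare et al. [1996].
- Testing the components of a hypothesis and then self-correcting them has a precedent in distribution-free junta testing [Liu et al., 2019, Bshouty, 2019], where the components are literals.

Our contribution is to combine these so that the hash has to be analysed only for functions that are exactly sparse.

### 1.3 Organization

Section 2 fixes notation and Section 3 explains the idea. Section 4 contains the whole proof of Theorem 1. The appendix gives two optional variants, one for rounded oracle answers and one with $\widetilde O(s/\delta)$ queries.

## 2 Background

Let $U$ be the uniform distribution on $\mathbb{F}_2^n$. The *characters* are the functions $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$ for $\alpha\in\mathbb{F}_2^n$, including the constant $\chi_0=1$. They satisfy $\chi_\alpha(x+y)=\chi_\alpha(x)\chi_\alpha(y)$ and form an orthonormal basis under $U$. Hence, with $\widehat f(\alpha)=\mathbb{E}_{U}[f\chi_\alpha]$,

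$$f=\sum_\alpha\widehat f(\alpha)\chi_\alpha\qquad\text{and}\qquad\sum_\alpha\widehat f(\alpha)^2=\mathbb{E}_U[f^2].$$

We write $\mathcal P_s$ for the set of functions with at most $s$ nonzero Fourier coefficients. For $\varphi,\psi:\mathbb{F}_2^n\to\{\pm1\}$, let $\operatorname{dist}(\varphi,\psi)=\Pr_{y\sim U}[\varphi(y)\ne\psi(y)]$. Then $\widehat\varphi(\alpha)=1-2\operatorname{dist}(\varphi,\chi_\alpha)$.

**Definition 2.** A function $\varphi:\mathbb{F}_2^n\to\{\pm1\}$ *fails at* $(x,y)$ if $\varphi(x)\neq\varphi(y)\,\varphi(x+y)$.

A character never fails.

## 3 Proof Sketch

From $f$ and a random hash we define real numbers $c_b$ and $\pm1$-valued functions $\varphi_b$, one for each bucket $b$. If $f$ is sparse, its frequencies usually land in different buckets, and then three statements hold:

- at most $s$ of the $c_b$ are nonzero;
- $f=\sum_b c_b\varphi_b$;
- every $\varphi_b$ is a character.

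Conversely, these statements imply that $f$ is sparse, however the $c_b$ and $\varphi_b$ were obtained. So the tester just checks them: the first directly, the second on samples from $D$, and the third by the linearity test.

The linearity test is run in two ways. At a uniform point, it checks that $\varphi_b$ is close to a character. At a sample from $D$, it checks that $\varphi_b$ agrees with that character at the sample. One bad bucket is enough to reject, so soundness needs no union bound over buckets.

## 4 The Algorithm

**Notation.** Let $k=\lceil\log_2(2s^2)\rceil$, and let $A$ be a uniformly random $n\times k$ matrix over $\mathbb{F}_2$, with no condition on its rank. For $b\in\mathbb{F}_2^k$ define

$$f_b(x):=2^{-k}\sum_{u\in\mathbb{F}_2^k}(-1)^{\langle b,u\rangle}f(x+Au),\qquad c_b:=f_b(0),\qquad \varphi_b(x):=\operatorname{sgn}\big(c_b\,f_b(x)\big),\tag{1}$$

where $\operatorname{sgn}(0):=1$. The $2^k$ queries $f(x+Au)$ determine $f(x)$ and all the values $f_b(x)$ at once.

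The first lemma describes these objects when $f$ is sparse.

**Lemma 1.** *Let $f\in\mathcal P_s$. With probability at least $3/4$ over $A$, at most $s$ of the $c_b$ are nonzero, $f=\sum_b c_b\varphi_b$, and every $\varphi_b$ is a character.*

*Proof.* We have $\chi_\alpha(x+Au)=\chi_\alpha(x)(-1)^{\langle A^{\top}\alpha,u\rangle}$. Substituting the Fourier expansion of $f$ into (1) and averaging over $u$ therefore gives

$$f_b=\sum_{\alpha:\,A^{\top}\alpha=b}\widehat f(\alpha)\chi_\alpha .$$

In particular, $f=\sum_b f_b$. For $\alpha\ne\alpha'$, the vector $A^\top(\alpha+\alpha')$ is uniform in $\mathbb{F}_2^k$. So $A^\top$ is injective on the support of $\widehat f$, except with probability at most $\binom s2 2^{-k}\le 1/4$.

Suppose it is injective. Then at most $s$ of the $f_b$ are nonzero, and each nonzero one is a single term $\widehat f(\alpha)\chi_\alpha$. For such a bucket, $c_b=\widehat f(\alpha)$ and $\varphi_b=\chi_\alpha$. For every other bucket, $c_b=0$ and $\varphi_b=\chi_0$. In both cases $f_b=c_b\varphi_b$. $\square$

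The second lemma is the standard analysis of the linearity test.

**Lemma 2** (Blum et al., 1993; Bellare et al., 1996)**.** *Let $\varphi:\mathbb{F}_2^n\to\{\pm1\}$, let $\psi$ be a character nearest to $\varphi$, and let $d=\operatorname{dist}(\varphi,\psi)$.*

*(a) For independent $z,y\sim U$, the function $\varphi$ fails at $(z,y)$ with probability at least $d$.*

*(b) For every $x$ with $\varphi(x)\ne\psi(x)$, it fails at $(x,y)$ with probability at least $1-2d$ over $y\sim U$.*

*Proof.* (a) Let $p$ be the probability of failure. Expanding each factor in characters and using $\sum_\alpha\widehat\varphi(\alpha)^2=1$, we get

$$1-2p=\mathbb{E}\big[\varphi(z)\varphi(y)\varphi(z+y)\big]=\sum_\alpha\widehat\varphi(\alpha)^3\le\max_\alpha\widehat\varphi(\alpha)=1-2d .$$

(b) Each of $y$ and $x+y$ is uniform, so $\varphi$ agrees with $\psi$ at both with probability at least $1-2d$. In that event, $\varphi(y)\varphi(x+y)=\psi(x)\ne\varphi(x)$. $\square$

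> **Algorithm 1: Distribution-free sparsity tester**
>
> **Input:** an oracle for $f$, samples from $D$, and parameters $s,\delta$.
>
> 1. Choose $A$. **Reject** if more than $s$ of the $c_b$ are nonzero.
> 2. In each of $m=\lceil4/\delta\rceil$ rounds, draw $x\sim D$ and $y,z\sim U$ independently.
>    - (i) **Reject** if $f(x)\ne\sum_b c_b\varphi_b(x)$.
>    - (ii) **Reject** if some $\varphi_b$ fails at $(z,y)$ or at $(x,y)$.
> 3. **Accept.**

### 4.1 Proof of Theorem 1

**Completeness.** Let $f\in\mathcal P_s$. With probability at least $3/4$ the conclusion of Lemma 1 holds, and then no step rejects.

**Soundness.** Suppose that $\Pr_{x\sim D}[f(x)\ne g(x)]>\delta$ for every $g\in\mathcal P_s$. Fix any $A$ for which Step 1 does not reject. For each $b$, let $\psi_b$ be a character nearest to $\varphi_b$. We show that each round rejects with probability at least $\delta/3$.

*Case 1: $\operatorname{dist}(\varphi_b,\psi_b)\ge1/3$ for some $b$.* By Lemma 2(a), this $\varphi_b$ fails at $(z,y)$ with probability at least $1/3$, and then check (ii) rejects.

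*Case 2: $\operatorname{dist}(\varphi_b,\psi_b)<1/3$ for all $b$.* The function $g=\sum_b c_b\psi_b$ lies in $\mathcal P_s$, because at most $s$ of the $c_b$ are nonzero. So with probability more than $\delta$, the sample $x$ satisfies $f(x)\ne g(x)$. Fix such an $x$.

- If $\varphi_b(x)=\psi_b(x)$ for all $b$, then $\sum_b c_b\varphi_b(x)=g(x)\ne f(x)$, and check (i) rejects.
- Otherwise, fix a $b$ with $\varphi_b(x)\ne\psi_b(x)$. By Lemma 2(b), $\varphi_b$ fails at $(x,y)$ with probability at least $1/3$ over $y$, and then check (ii) rejects.

Given $A$, the rounds are independent. The algorithm therefore accepts with probability at most $(1-\delta/3)^m\le e^{-4/3}<1/3$.

**Complexity.** The algorithm draws $m$ samples. It queries $f$ at the points $w+Au$, where $u\in\mathbb{F}_2^k$ and $w$ is either $0$ or one of $x,\ y,\ z,\ x+y,\ z+y$ from some round. These points do not depend on any oracle answer, so the algorithm is nonadaptive. Since $m\le5/\delta$ and $2^k\le4s^2$, there are at most $(5m+1)2^k\le104\,s^2/\delta$ of them. $\blacksquare$

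## 5 Conclusion

Distribution-free testing of Fourier sparsity follows from a birthday bound and the linearity test. The soundness proof never uses definition (1). It needs only that the $c_b$ and $\varphi_b$ are fixed before Step 2, so we are free to compute them in other ways. The appendix does this twice.

**Finite precision.** Algorithm 1 compares real numbers exactly, which the query model allows. This is only a convenience. For the problem of Section 1.1, the same bounds hold if the oracle's answers are rounded to within $\varepsilon/(3s+2)$.

**Fewer queries.** Computing the buckets by sparse recovery lowers the query count to $O(s\log^3(2s)/\delta)$, at the price of citing a theorem from compressed sensing. For constant $\varepsilon$ and $\delta$, this is within logarithmic factors of the $\Omega(s)$ lower bound reported by Ghosh and Roy [2026].

## Appendix

Neither variant below is used in the proof of Theorem 1.

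### Finite Precision

**Proposition 3.** *Let $\eta=\varepsilon/(3s+2)$. Suppose the oracle returns the values of a fixed function $f'$ with $|f'-f|\le\eta$ everywhere. Then the problem of Section 1.1 can still be solved nonadaptively with the query and sample bounds of Theorem 1.*

*Proof.* Define $f'_b$ from $f'$ as in (1), so that $|f'_b-f_b|\le\eta$ everywhere. Set $c_b=f'_b(0)$ if $|f'_b(0)|>2\eta$, and $c_b=0$ otherwise. Set $\varphi_b=\operatorname{sgn}(c_bf'_b)$. Run Algorithm 1, but let check (i) reject when $|f'(x)-\sum_b c_b\varphi_b(x)|>\varepsilon-\eta$.

For completeness, let $f\in\mathcal P_s$. With probability at least $3/4$, the map $A^\top$ is injective on the support of $\widehat f$. Then each $f_b$ has the form $a_b\chi_{\alpha_b}$, and at most $s$ of the $a_b$ are nonzero.

- If $c_b\ne0$, then $|a_b|>\eta$, so $f'_b$ has the same sign as $f_b$ everywhere. Hence $\varphi_b=\chi_{\alpha_b}$ and $|c_b\varphi_b-f_b|\le\eta$.
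- If $c_b=0$, then $\varphi_b=\chi_0$ and $|c_b\varphi_b-f_b|=|a_b|\le3\eta$.

Buckets with $a_b=0$ have $c_b=0$ and contribute no error. Thus $|f'-\sum_b c_b\varphi_b|\le(3s+1)\eta=\varepsilon-\eta$ everywhere, and no step rejects.

For soundness, only Case 2 changes. With probability more than $\delta$, the sample satisfies $|f(x)-g(x)|>\varepsilon$, and hence $|f'(x)-g(x)|>\varepsilon-\eta$. If $\varphi_b(x)=\psi_b(x)$ for all $b$, the modified check (i) rejects. Otherwise Lemma 2(b) applies as before. $\square$

### Fewer Queries

We use Theorem 1.1 of Haviv and Regev [2017], specialised to the $N\times N$ Walsh–Hadamard matrix with entries $\pm1$. For some $q=O(t\log^2t\,\log N)$, let $M$ consist of $q$ independent uniformly random rows of this matrix, scaled by $1/\sqrt q$. The theorem says that with high probability,

$$\tfrac12\|v\|_2^2\le\|Mv\|_2^2\le\tfrac32\|v\|_2^2\qquad\text{for all $t$-sparse }v .$$

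The idea of applying sparse recovery inside a subspace of size $O(s^2)$ comes from Haviv and Regev [2015], who used it to test whether a sparse function is Boolean.

**Proposition 4.** *Theorem 1 holds with $O(s\log^3(2s)/\delta)$ queries.*

*Proof.* Take $N=2^k$ and $t=2s$. The cited theorem gives a set $T\subseteq\mathbb{F}_2^k$ of size $O(s\log^3(2s))$ on which no nonzero $2s$-Fourier-sparse function vanishes identically. Fix such a set and add $0$ to it.

For $w\in\mathbb{F}_2^n$, at most one $s$-Fourier-sparse function on $\mathbb{F}_2^k$ agrees with $u\mapsto f(w+Au)$ on $T$. Call it $h_w$, and put $h_w=0$ if there is none. Run Algorithm 1 with $f_b(w)$ redefined as $\widehat{h_w}(b)$. This takes at most $(5m+1)|T|$ nonadaptive queries.

If $f\in\mathcal P_s$, then $u\mapsto f(w+Au)$ is itself $s$-Fourier-sparse, so it equals $h_w$. The new definition of $f_b$ then agrees with (1), and completeness is unchanged. The soundness proof applies word for word. $\square$
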